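# STRONG THRESHOLDS OF NON-NEGATIVE $\ell_1$ OPTIMIZATION WITH A BERNOULLI NULL-SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $\ell_1$ recovery of all non-negative $\beta n$-sparse vectors in $\mathbf R^n$ from $\alpha n$ measurements, when the null-space of the measurement matrix has a basis of i.i.d. uniform signs. We determine the strong threshold exactly in two ranges. For $0.91\le\alpha<1$ it equals $1/4$, which is strictly below the Gaussian threshold. For $0<\alpha\le10^{-5}$ it equals the Gaussian threshold. For the remaining $\alpha$ we prove upper and lower bounds. These results correct and improve a bound of Stojnic, which vanishes for $\alpha\le0.65$ and exceeds $1/4$ near $\alpha=1$. When non-negativity alone has to identify the signal, we show for every $\alpha\in(0,1)$ that the threshold is the smaller of $1/4$ and its Gaussian counterpart.

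**Index Terms:** compressed sensing, $\ell_1$-optimization, strong threshold, universality

## 1. INTRODUCTION

We study the recovery of a non-negative sparse vector $x\in\mathbf R^n$ from
$$Ax=y.\tag{1}$$
Here $A$ has $m=\lceil\alpha n\rceil$ rows, $\alpha\in(0,1)$ is fixed, and we write $d=n-m$. The decoder is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ \ x\ge0.\tag{2}$$
It *succeeds at level $k$* if every non-negative vector with at most $k$ nonzero entries is the unique minimizer for its own measurements.

Success depends only on $\ker A$. As in [15], $A$ is *null-gaussian* if $\ker A$ is the range of an $n\times d$ matrix $G$ with i.i.d. $\mathcal N(0,1)$ entries. It is *null-bernoulli* if $\ker A$ is the range of an $n\times d$ matrix $Z$ of i.i.d. uniform signs. (The event $\operatorname{rank}Z<d$ is exponentially unlikely.)

The *strong thresholds* $\beta_G(\alpha)$ and $\beta_B(\alpha)$ of these models are the suprema of those $\beta>0$ for which success at level $\lfloor\beta n\rfloor$ has probability tending to one, with $\sup\emptyset=0$. We define $\beta_G^0$ and $\beta_B^0$ likewise, requiring instead that each signal be the only non-negative solution of (1).

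Lower bounds on $\beta_G$ were obtained by Donoho and Tanner [5] and by Stojnic [15, 16]. For the Bernoulli model, Theorem 4 of [15] asserts success whenever, for some $\mu>0$,
$$H(\beta,\alpha-\beta,1-\alpha)+\frac{\beta\mu^2}2+(\alpha-\beta)\log\frac{1-\mu/\sqrt2+\mu^2/2}{2}<0,\tag{3}$$
where $H$ is the Shannon entropy in base $e$. Donoho and Tanner [6] gave a bound for recovery by non-negativity alone, for $\alpha>1/2$ and sign-symmetric null-spaces in general position. These are the closest earlier results known to us. Universality is known for *weak* thresholds, which concern a single signal [2, 13]. For signed vectors and $\alpha\to1$, Dwork, McSherry and Talwar [7] found that sign matrices perform worse than Gaussian ones.

We prove the following:
$$\begin{aligned}
\beta_B(\alpha)&\le\min\{1/4,\beta_G(\alpha)\}&&\text{for }0<\alpha<1,\\
\beta_B(\alpha)&=1/4<\beta_G(\alpha)&&\text{for }0.91\le\alpha<1,\\
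\beta_B(\alpha)&=\beta_G(\alpha)&&\text{for }0<\alpha\le10^{-5},\\
\beta_B^0(\alpha)&=\min\{1/4,\beta_G^0(\alpha)\}&&\text{for }0<\alpha<1.
\end{aligned}$$
The Gaussian quantities are the true thresholds, and the proofs do not need their values. We also give an explicit lower bound on $\beta_B$ that is positive for every $\alpha$ and covers every $\beta<1/4$ allowed by (3). We do not determine $\beta_B(\alpha)$ for $10^{-5}<\alpha<0.91$.

## 2. NULL-SPACE CHARACTERIZATIONS

Let $C_k^0$ be the set of vectors with at most $k$ negative entries, and let
$$C_k=\Big\{w\in C_k^0:\sum_iw_i\le0\Big\}.$$
The first theorem is standard (see [6, 15]).

**Theorem 1 (Non-negative $x$)** *Program (2) succeeds at level $k$ if and only if $\ker A\cap C_k=\{0\}$. Non-negativity alone succeeds at level $k$ if and only if $\ker A\cap C_k^0=\{0\}$.*

**Proof.** If $x\ge0$ is $k$-sparse and $x'$ is another feasible point, then $x'-x\in\ker A\cap C_k^0$. This difference lies in $C_k$ when $\|x'\|_1\le\|x\|_1$. Conversely, given a nonzero $w$ in either intersection, take its negative and positive parts $x=w_-$ and $x'=w_+$. ■

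**Theorem 2 (Upper bound, Null-bernoulli)** *For every $\alpha$, $\beta_B^0(\alpha)\le\beta_B(\alpha)\le1/4$.*

**Proof.** Let $w$ be the sum of the first two columns of $Z$. Its entries are independent and equal $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. If $\beta>1/4$, then outside an exponentially unlikely event $w$ and $-w$ are nonzero elements of $C^0_{\lfloor\beta n\rfloor}$. One of them has non-positive sum. ■

At $\alpha=1$, $\beta=0.3$, $\mu=0.55$, the left side of (3) is below $-0.018$. Hence Theorem 4 of [15] cannot hold as stated for $\alpha$ near 1. Its derivation treats the rows of $Z$ as being in general position, but about half of them lie in the hyperplane $z_1+z_2=0$. For the same reason, $Z$ typically violates the hypothesis of [6] when $\alpha>1/2$.

## 3. PROBABILISTIC ANALYSIS

We first study a Gaussian null-space shifted by an offset vector, and then reduce the Bernoulli model to it. The last three subsections compute the thresholds.

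Gaussian vectors and matrices have i.i.d. $\mathcal N(0,1)$ entries, with density $\varphi$ and distribution function $\Phi$. We write $\mathbb S$ for the unit sphere and $\omega(T)=E\sup_{w\in T}\langle g,w\rangle$ for the Gaussian width. "Whp" means with probability tending to one, and an $o(\cdot)$ inside an event denotes a deterministic bound. Fix $\Gamma\ge1$ such that a Gaussian or sign matrix with at most $n$ rows and columns has norm at most $\Gamma\sqrt n$ with probability at least $1-e^{-n}$.

Besides standard concentration inequalities, we use three published facts.

**(F1)** [8] If $T\subset\mathbb S$ and $B$ is Gaussian with $j$ rows, then $E\inf_{w\in T}\|Bw\|\ge\sqrt{j-1}-\omega(T)$.

**(F2)** [3], [9, Prop. A.3] The least singular value of an $N\times D$ Gaussian matrix, $N\ge D\ge2$, is at most $s$ with probability at most $\big(es\sqrt N/(N-D+1)\big)^{N-D+1}$.

**(F3)** Let $D\subset\mathbf R^n$ be a closed convex cone with intrinsic volumes $v_i$. By the Crofton formula [1], a uniform $d$-dimensional subspace meets $D\setminus\{0\}$ with probability at most $2\sum_{i>n-d}v_i$. By the Steiner formula [11, Cor. 3.2], $Ee^{-\theta\operatorname{dist}^2(g,D)/2}=\sum_iv_i(1+\theta)^{-(n-i)/2}$. Thus, for $\theta>0$,
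$$P(\operatorname{range}G\cap D\ne\{0\})\le2(1+\theta)^{d/2}Ee^{-\theta\operatorname{dist}^2(g,D)/2}.\tag{4}$$

Lemmas 1, 4 and 5 also hold for $C_k^0$, $\beta_G^0$ and $\beta_B^0$. The proofs are the same, with all conditions on coordinate sums deleted.

### 3.1. Gaussian null-space with an offset

The first lemma turns a near failure into a failure with room to spare.

**Lemma 1** *For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $j=\lceil\eta n\rceil$ and $2\le d\le n-2j$. Let $\tilde G=[G,G']$ be $n\times(d+2j)$ Gaussian, and fix $u\in\mathbf R^n$. Whp, uniformly in $u$, the inequality*
$$\min_{\|v\|=1}\operatorname{dist}(u+Gv,C_k)\le\varepsilon\sqrt n$$
*implies that, for some $\tilde v$ with $\frac12\le\|\tilde v\|\le\frac32$, the vector $u+\tilde G\tilde v$ has at most $k+j$ entries below $\varepsilon$ and has sum at most $-\varepsilon n$.*

**Proof.** For a set $I$ of $d+j$ rows, consider two Gaussian matrices:

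- the $(d+j-1)\times d$ matrix obtained by projecting the columns of $G_I$ onto a hyperplane orthogonal to $u_I$;
- the $(d+j+1)\times(d+2j)$ matrix $M_I$ consisting of $\tilde G_I$ and the row $|I^c|^{-1/2}\sum_{i\notin I}\tilde G_i$.

By (F2) and a union bound, there is $\tau=\tau(\eta)>0$ such that whp all these matrices have least singular value above $\tau\sqrt n$.

Let $w=u+Gv$, with $\|v\|=1$, be within $\varepsilon\sqrt n$ of $\bar w\in C_k$. The first family of matrices gives $\|w_I\|>\tau\sqrt n$ for all $I$. So we can choose $I$ to contain every $i$ with $|w_i|\le\tau$. Using $M_I$, find $\Delta$ such that $\tilde w=w+\tilde G\Delta$ satisfies
$$\tilde w_i=\bar w_i+\varepsilon\quad(i\in I),\qquad\sum_i\tilde w_i=\sum_i\bar w_i-\varepsilon n.$$
The prescribed vector $M_I\Delta$ has norm at most $2\varepsilon\sqrt n+3\varepsilon n/\sqrt j$. We can therefore take $\|\Delta\|\le5\varepsilon/(\tau\sqrt\eta)$.

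If $\bar w_i\ge0$ and $\tilde w_i<\varepsilon\le\tau/2$, then $i\notin I$. Hence $|w_i-\bar w_i|>\tau$ or $|w_i-\tilde w_i|>\tau/2$. There are at most $C(\eta)\varepsilon^2n$ such indices. For small $\varepsilon$, the vector $\tilde v=(v,0)+\Delta$ works. ■

The next lemma shows that a symmetric offset cannot help to make entries positive.

**Lemma 2** *Let $u$ have independent symmetric entries and be independent of $G$. Fix $b>0$ and $k$. Let $\mathcal E(u)$ be the event that $u+Gv$ has at most $k$ non-positive entries for some $v$ with $\|v\|=b$. Then $P(\mathcal E(u))\le P(\mathcal E(0))$.*

**Proof.** Scale so that $b=1$. We use a known monotonicity property of Gaussian maxima [17, 4]. For distinct unit vectors $v_1,\dots,v_N$, the density of $M=\max_i\langle g,v_i\rangle$ at $t$ is
$$\varphi(t)\sum_iP\Big(\big\langle g,v_l-\langle v_l,v_i\rangle v_i\big\rangle\le t\big(1-\langle v_l,v_i\rangle\big)\text{ for all }l\ne i\Big).$$
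The sum is nondecreasing in $t$. So the density at $t\ge0$ is at least the density at $-t$, which gives
$$P(M>t)+P(M>-t)\le2P(M>0).\tag{5}$$
By monotone convergence, (5) holds for the supremum over any nonempty subset of $\mathbb S$.

Condition on all pairs $(u_l,G_l)$ with $l\ne i$. If some unit $v$ has fewer than $k$ non-positive entries among these rows, then $\mathcal E$ is certain. Otherwise let $V$ be the set of unit $v$ with exactly $k$ such entries. Then $\mathcal E$ is the event $\sup_{v\in V}G_iv>-u_i$, which is impossible if $V$ is empty. By (5), replacing $u_i$ by zero does not decrease its probability. Do this for each $i$ in turn. ■

### 3.2. Bernoulli null-space

We compare the two models by Lindeberg replacement in a smoothed minimum, as in [10, 13, 12]. Let $h,\chi,\psi$ be bounded functions with three bounded derivatives, and set
$$f(w)=n\,h\Big(\frac1n\sum_i\chi(w_i),\ \frac1n\sum_i\psi(w_i)\Big).$$

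**Lemma 3** *There are $\delta,c_0>0$, depending only on $h,\chi,\psi$, with the following property. Let $V$ be a nonempty subset of $\{\|v\|\le2,\ \|v\|_\infty\le\delta\}$. Let $u$ have independent entries and be independent of $Z$ and $G$. Put $F(M)=\inf_{v\in V}f(u+Mv)$. Then $|EF(Z)-EF(G)|\le n/10$, and*
$$P(|F(M)-EF(M)|\ge tn)\le2e^{-c_0t^2n}\qquad(M=Z,G).$$

**Proof.** Changing one coordinate of $w$ changes $f$ by at most a constant $C$. McDiarmid's inequality, applied to the rows, gives the tail bound.

The function $f$ is $C\sqrt n$-Lipschitz. Choose a fine net $\mathcal V\subset V$ of size $e^{O(n)}$, and then a large constant $\lambda$, both independently of $\delta$. In each model, replacing $F$ by
$$-\lambda^{-1}\log\sum_{v\in\mathcal V}e^{-\lambda f(u+Mv)}$$
changes the expectation by at most $n/40$. The third derivative of this expression in $M_{il}$ is bounded by $C(\lambda)\langle|v_l|^3\rangle$, where $\langle\cdot\rangle$ is the average with weights proportional to $e^{-\lambda f}$.

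Let $\langle\cdot\rangle_i$ be the same average with row $i$ of $M$ set to zero. Whatever that row is, $\langle|v_l|^3\rangle\le e^{2C\lambda}\langle|v_l|^3\rangle_i$. Now exchange the entries one at a time, row by row. The first two moments agree, so row $i$ contributes an error of at most
$$C'(\lambda)\,E\sum_l\langle|v_l|^3\rangle_i\le4C'(\lambda)\delta.$$
Take $\delta$ small. ■

**Lemma 4** *Let $0<\beta<1$. Suppose that along a sequence with $n\to\infty$, $d/n\to1-\alpha$ and $k/n\to\beta$, the event*
$$\min_{\|v\|=1}\operatorname{dist}(Gv,C_k)=o(\sqrt n)$$
*has probability bounded away from zero. Then $\beta_G(\alpha)\le\beta$ and $\beta_B(\alpha)\le\beta$. In particular, $\beta_B\le\beta_G$.*

**Proof.** Apply Lemma 1 with $u=0$ and a small $\eta$. Append Gaussian rows and columns to $\tilde G$ to reach size $n'\times(n'-\lceil\alpha n'\rceil)$, where $n'=n+O(\eta n)$, and pad $\tilde v$ with zeros. The new rows contribute $O(\sqrt n)$ in probability to the coordinate sum.

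Rename this matrix $G$ and its height $n$. With probability bounded away from zero, there is a unit $v$ such that $Gv$ has sum at most $-\varepsilon n/2$ and at most $\beta'n$ entries below $\varepsilon/2$, where $\beta'=\beta+O(\eta)$. Thus $\beta_G\le\beta'$. Multiplying $G$ on the right by an independent uniform rotation, we may also require $\|v\|_\infty\le\delta$ for any fixed $\delta$.

Choose
$$1_{(-\infty,0]}\le\chi\le1_{(-\infty,\varepsilon/2)},\qquad|\psi(t)-t|\le\varepsilon t^2/(8\Gamma^2).$$
Choose $h$ with values in $[0,1]$, equal to $0$ on $\{s\le\beta',\,t\le-3\varepsilon/8\}$ and to $1$ outside $\{s<\beta'+\eta,\,t<-\varepsilon/4\}$. Let $V=\{v\in\mathbb S:\|v\|_\infty\le\delta\}$.

Then $F(G)=0$ with probability bounded away from zero. Lemma 3 gives $EF(G)=o(n)$, and hence $F(Z)<n$ whp. So some $Zv$ has negative sum and fewer than $(\beta'+\eta)n<n$ non-positive entries. Let $\eta\to0$.

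Finally, $\beta_G\le\alpha$ because any $m+1$ columns of $A$ are dependent. The hypothesis holds for every $\beta\in(\beta_G,1)$, which proves the last claim. ■

The hypothesis of Lemma 4 also holds if, with probability bounded away from zero, a Gaussian $(n-d)\times n$ matrix $A$ satisfies
$$\|Aw\|=o(\sqrt n)\quad\text{for some }w\in\mathbb S\text{ with }\operatorname{dist}(w,C_k)=o(1).\tag{6}$$
Indeed, $\ker A$ has the law of $\operatorname{range}G$. The singular values of $A$ are whp of order $\sqrt n$, so $w$ is within $o(1)$ of $\ker A$.

For the opposite comparison we separate the large coordinates of $v$ from the small ones, a device familiar from work on invertibility [14]. The large coordinates produce the offset.

**Lemma 5** *Let $0<\beta<1/4$. Suppose that the null-bernoulli failure probability at level $\lfloor\beta n\rfloor$ is not exponentially small in $n$. Then there is a symmetric variable $X$ of finite variance $\sigma^2$ with the following properties. Here $u$ is a vector of i.i.d. copies of $X$, independent of $G$.*

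*(i) Either $X=0$ or $P(X<0)\ge1/4$.*

*(ii) $E\sup_{w\in T}\langle u,w\rangle\le\sigma\sqrt{\pi/2}\;\omega(T)$ for every nonempty bounded $T$.*

*(iii) Along a sequence of $n$, with $k=\beta n+o(n)$, whp $\min_{\|v\|=1}\operatorname{dist}(u+Gv,C_k)=o(\sqrt n)$.*

**Proof.** Fix a small $\varepsilon$ and choose
$$1_{(-\infty,-\varepsilon]}\le\chi\le1_{(-\infty,0)},\qquad|\psi(t)-t|\le\varepsilon t^2/\Gamma^2.$$
Choose $h$ with values in $[0,1]$, equal to $0$ on $\{s\le\beta,\,t\le\varepsilon\}$ and to $1$ outside $\{s<\beta+\varepsilon,\,t<2\varepsilon\}$. Along a subsequence, with probability $e^{-o(n)}$, some unit $v$ has $f(Zv)=0$.

Write $v=a+v'$, where $a$ holds the coordinates that exceed the $\delta$ of Lemma 3 in absolute value. There are at most $\delta^{-2}$ of them. Round these coordinates and $b=\|v'\|$ to a fixed grid, fine enough that
$$f(Za+Zv')\le n/10,\qquad\big|\|v'\|-b\big|\le\varepsilon,\qquad\big|\|a\|^2+b^2-1\big|\le\varepsilon.$$
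There are polynomially many rounded pairs $(a,b)$, so one of them occurs with probability $e^{-o(n)}$. Along a further subsequence, $b$ and the multiset of nonzero entries of $a$ are constant. The entries of $u=Za$ are then i.i.d. copies of a fixed weighted sum of signs $X_\varepsilon$.

Apply Lemma 3 to the columns outside the support of $a$, with
$$V=\{v':\|v'\|_\infty\le\delta,\ \big|\|v'\|-b\big|\le\varepsilon\}.$$
It gives $EF(Z)\le n/10+o(n)$, and hence $F(G)<n$ whp. So some $u+Gv'$ has fewer than $(\beta+\varepsilon)n$ entries at or below $-\varepsilon$, and has sum at most $C\varepsilon n$, with $C$ absolute. Raise its entries in $(-\varepsilon,0)$ to zero, and then lower $\lceil\varepsilon n\rceil$ entries by $C+1$ each. This shows that whp
$$\min_{\|v\|=1}\operatorname{dist}\big(u+bGv,\ C_{\lfloor(\beta+3\varepsilon)n\rfloor}\big)\le C'\sqrt{\varepsilon n}.$$

The $X_\varepsilon$ have uniformly bounded fourth moments. Along some sequence $\varepsilon\to0$ they therefore converge in quadratic Wasserstein distance to a symmetric $X$, while $b$ converges too. In the limit $\sigma^2+b^2=1$. Coupling the entries and taking a diagonal sequence gives (iii) with $bGv$ in place of $Gv$.

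Property (ii) holds for $X_\varepsilon$ by Jensen's inequality, since $\operatorname{sign}g=\sqrt{\pi/2}\,E[g\mid\operatorname{sign}g]$. It passes to the limit.

Next, a weighted sum of signs with variance $s^2>0$ lies in $[-s/10,s/10]$ with probability at most $1/2$. If some weight exceeds $s/10$ in absolute value, this follows by flipping the corresponding sign. Otherwise the Berry–Esseen theorem bounds the probability by $0.08+0.2$. Hence $P(X\le-\sigma/10)\ge1/4$ when $\sigma>0$, which gives (i).

If $b=0$, then $\sigma=1$. Since $\beta<1/4$, the distance from $u$ to $C_k$ would whp be of order $\sqrt n$, a contradiction. So $b>0$, and we replace $X$ by $X/b$. ■

We will also use the deterministic vector $u^\circ$ whose $i$-th entry is the average of the quantile function of $X$ over $[(i-1)/n,i/n]$. It satisfies $u_i^\circ=-u^\circ_{n+1-i}$. Whp $u$ is within $o(\sqrt n)$ of a permutation of $u^\circ$. By permutation invariance, (iii) holds for $u^\circ$ as well.

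### 3.3. Recovery by non-negativity alone

Let $0<\beta<\min\{1/4,\beta_G^0(\alpha)\}$, and suppose that failure in the Bernoulli model is not exponentially unlikely. Apply Lemmas 5 and 1 for $C_k^0$, with a small $\eta$.

Rescale the resulting $\tilde v$ so that its norm lies on a fixed grid in $[\frac12,\frac32]$ of mesh at most $\varepsilon\sqrt\eta/\Gamma$. At most $j$ entries of $u+\tilde G\tilde v$ move by $\varepsilon$ or more. So at most $k+2j$ entries are now non-positive. Along a subsequence, one grid value $b$ occurs with probability bounded away from zero.

By Lemma 2 we may delete $u$ without lowering this probability. Appending $O(\eta n)$ Gaussian rows and columns restores the ratio $\alpha$, as in Lemma 4. We obtain $\beta_G^0(\alpha)\le\beta+O(\eta)$, a contradiction for small $\eta$.

**Theorem 3 (Strong threshold, Non-negativity alone, Null-bernoulli)** *For every $\alpha\in(0,1)$,*
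$$\beta_B^0(\alpha)=\min\{1/4,\ \beta_G^0(\alpha)\}.$$
*For $0<\beta<\beta_B^0(\alpha)$ the failure probability is exponentially small in $n$.*

**Proof.** The lower bound was just shown. Theorem 2 and Lemma 4 give the upper bound. ■

### 3.4. An explicit bound and large $\alpha$

The constraint $\sum_iw_i\le0$ couples the rows, so Lemma 2 does not apply to (2). Instead we pair each offset $t$ with the offset $-t$. For $\theta>0$, $\mu\ge0$ and $0<c<1$, define
$$\Lambda(t)=E\Big[e^{-\theta(g+t)_-^2/2}+c\,e^{-\theta(g+t)_+^2/2}\Big],\qquad S=\sup_t\sqrt{\Lambda(t-\mu)\Lambda(-t-\mu)},$$
$$\xi(\alpha,\beta)=c^{-\beta}(1+\theta)^{(1-\alpha)/2}\exp\Big(\frac{\mu^2\theta}{2(1+\theta)}\Big)S.\tag{7}$$

Suppose that $0<\beta<1/4$ and $\xi(\alpha,\beta)<1$, but failure is not exponentially unlikely. Choose $\eta<\alpha/3$ with $\beta+\eta<1/4$ and $\xi(\alpha-2\eta,\beta+\eta)<1$. Take $u=u^\circ$ from Lemma 5. For an index set $K$, let
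$$W_K=\Big\{w:\ w_K\le0,\ w_{K^c}\ge0,\ \sum_iw_i\le0\Big\},\qquad D_K=W_K-\mathbf R_+u.$$
By Lemma 1, whp the range of $\tilde G$ meets $D_K\setminus\{0\}$ for some $|K|\le k+j$. We show that this event is in fact unlikely.

We have $\operatorname{dist}(g,D_K)=\min_{s\ge0}\operatorname{dist}(g+su,W_K)$. If $X=0$, only $s=0$ is needed. Otherwise (i) gives $\operatorname{dist}(u,W_K)\ge c_1\sqrt n$ for all these $K$, so the minimizing $s$ is at most $2\|g\|/(c_1\sqrt n)$. The event $\|g\|>n$ has probability $e^{-\Omega(n^2)}$ and can be ignored. Outside it, restricting $s$ to the multiples of $n^{-2}$ in $[0,n]$ changes the squared distance by $o(1)$.

Fix such an $s$. Put $p=g+su$ and $\nu=\mu\theta/(1+\theta)$. For $w\in W_K$, adding $\nu\sum_iw_i\le0$ and completing squares gives
$$\frac\theta2\|w-p\|^2\ge\sum_i\Big(\nu p_i-\frac{\nu^2}{2\theta}\Big)+\frac\theta2\sum_{i\notin K}\Big(p_i-\frac\nu\theta\Big)_-^2+\frac\theta2\sum_{i\in K}\Big(p_i-\frac\nu\theta\Big)_+^2.$$
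Here $\sum_ip_i=\sum_ig_i$. The weight $e^{-\nu g_i}$ shifts the mean of $g_i$ to $-\nu$ and contributes a factor $e^{\nu^2/2}$. Also $\nu+\nu/\theta=\mu$. Insert the factor $c^{|K|-k-j}\ge1$ and extend the sum to all $K$. This gives
$$\sum_{|K|\le k+j}Ee^{-\theta\operatorname{dist}^2(g+su,W_K)/2}\le c^{-k-j}\exp\Big(\frac{n\mu^2\theta}{2(1+\theta)}\Big)\prod_i\Lambda(su_i-\mu).$$
The product is at most $S^n$ because $u_i=-u_{n+1-i}$. By (4), with $d+2j$ columns, our event has probability at most $e^{o(n)}\xi(\alpha-2\eta,\beta+\eta)^n$. This tends to zero, a contradiction.

With $u=0$, the same estimate shows that $\xi(\alpha,\beta)<1$ implies $\beta_G(\alpha)>\beta$, with no restriction to $\beta<1/4$.

It remains to bound $S$ in closed form.

**Lemma 6** *Put $z=\sqrt{\pi/(2\theta)}$, $z'=z(1+c)/(1-c)$, and*
$$r=0.242\big[(1+c)(1-\pi/4)/\theta+cz(z+z')\big].$$
*Then*
$$S\le\max\Big\{c+r+(1-c)\Phi(z'-\mu),\ \sqrt{(c+r)(1+r)}\Big\}.$$

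**Proof.** The function averaged in $\Lambda$ is $c+(1-c)1_{s>0}$ plus the bump $e^{-\theta s^2/2}(1_{s<0}+c1_{s>0})$. We transport this bump to $(1-c)1_{(-z',0)}$, with cost measured as mass times distance.

Moving each half monotonically towards zero produces $1_{(-z,0)}+c1_{(0,z)}$, at cost $(1+c)(1-\pi/4)/\theta$. Moving the layer of height $c$ on $(-z,z)$ to $(-z',-z)$ then costs $cz(z+z')$. Since $|\varphi'|\le0.242$,
$$\Lambda(t)\le Q(t+z'),\qquad\text{where }Q=c+r+(1-c)\Phi.$$

Let $a=\mu-z'$. The derivative of the even function $Q(t-a)Q(-t-a)$ has the sign of
$$q(t)=e^{2at}Q(-t-a)-Q(t-a).$$
We have $q(0)=0$ and
$$q'(t)=2e^{2at}\big[aQ(-t-a)-(1-c)\varphi(t+a)\big].$$
The bracket has derivative $(1-c)t\varphi(t+a)\ge0$ for $t\ge0$. So on this half-line $q'$, and then $q$, can change sign only from negative to positive. The supremum of the product is therefore its value at $0$ or its limit at $\infty$. ■

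Substituting Lemma 6 into (7) gives the following values.

| $\alpha$ | $\beta$ | $\theta$ | $c$ | $\mu$ | $S\le$ | $\log\xi\le$ |
|---|---|---|---|---|---|---|
| 0.50 | 0.06 | 16 | 0.006 | 1.666 | 0.0980 | $-0.001$ |
| 0.65 | 0.10 | 25 | 0.012 | 1.500 | 0.1205 | $-0.021$ |
| 0.80 | 0.17 | 50 | 0.025 | 1.270 | 0.1628 | $-0.004$ |
| 0.91 | 0.25 | 160 | 0.070 | 0.922 | 0.2661 | $-0.007$ |

**Theorem 4 (Strong threshold, Non-negative $x$, Null-bernoulli)** *Let $0<\beta<1/4$, and suppose that $\xi(\alpha,\beta)<1$ for some $\theta>0$, $\mu\ge0$ and $c\in(0,1)$. Then (2) succeeds at level $\lfloor\beta n\rfloor$ except with exponentially small probability. Moreover,*
$$\beta_B(\alpha)=\tfrac14<\beta_G(\alpha)\qquad\text{for }0.91\le\alpha<1.$$

**Proof.** The first claim was derived above. The function $\xi$ decreases in $\alpha$ and increases in $\beta$. The second claim therefore follows from the last row of the table, the remark on $u=0$, and Theorem 2. ■

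This bound is positive for every $\alpha$. Let $\Lambda_0$ denote $\Lambda$ at $c=0$. It is log-concave, so $S^2\le\Lambda_0(-\mu)^2+3c$. Also,
$$\Lambda_0(-\mu)\le\Phi(-\mu)+(1+\theta)^{-1/2}e^{-\mu^2\theta/(2(1+\theta))}.$$
To get $\xi<1$, fix $\theta$ and take $\mu$ large, then $c$ small, then $\beta$ small.

To compare with [15], note that the left side of (3) is at least the concave function
$$H(\beta,\alpha-\beta,1-\alpha)+(\alpha-\beta)\log(3/8).$$
This function is non-negative on the diagonal $\beta=\alpha$, and positive at $(\alpha,\beta)=(0.65,0)$, $(0.8,0.1)$ and $(0.91,0.17)$. So (3) gives nothing for $\alpha\le0.65$, at most $0.10$ for $\alpha\le0.8$, and at most $0.17$ for $\alpha\le0.91$. By the table, Theorem 4 covers every pair $(\alpha,\beta)$ with $\beta<1/4$ that satisfies (3).

### 3.5. Small $\alpha$

We now turn a Bernoulli failure into a Gaussian failure with the same $\alpha$ and $\beta$. Suppose the offending vector has correlation $\rho$ with the offset. Removing the offset will cost about $\rho^2m$ equations. It will leave a set of approximate null vectors whose squared width is of order $\rho^2n$. For small $\alpha$, this width is enough to restore more equations than were lost.

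Let $\alpha\le10^{-5}$ and $L=\log(16/\alpha)$. A unit vector $w\in C_k$ has $\|w\|_1\le2\|w_-\|_1\le2\sqrt k$. Moreover,
$$\langle g,w\rangle\le t\|w\|_1+\|(|g|-t)_+\|,\qquad E(|g_1|-t)_+^2\le e^{-t^2/2}.$$
Taking $t^2=2L$ gives
$$\omega(C_k\cap\mathbb S)\le\sqrt{8Lk}+\tfrac14\sqrt{\alpha n}.\tag{8}$$
By (F1) and Gaussian concentration, $\beta_G(\alpha)\ge9\alpha/(128L)>\alpha/(15L)$. It therefore suffices to treat
$$\alpha/(15L)\le\beta<\beta_G(\alpha)\le\alpha.$$
Suppose that failure at such a $\beta$ is not exponentially unlikely, and take $X$ and $u$ from Lemma 5. Lemma 4 excludes $X=0$. Put $\hat u=u/\|u\|$ and $\Pi=I-\hat u\hat u^T$.

**Step 1: fixing the correlation.** Realize $\operatorname{range}G$ as the kernel of a Gaussian $m\times n$ matrix $A$ independent of $u$. By (iii), whp $\|A(\bar w-u)\|=o(n)$ for some $\bar w\in C_k$. Since $\|Au\|$ is of order $n$, the norm of $\bar w$ is at least of order $\sqrt n$. So for $w=\bar w/\|\bar w\|$, the vector $Aw$ is within $o(\sqrt n)$ of the line spanned by $A\hat u$.

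Given $u$, the vector $A\hat u$ is independent of $A\Pi$. Projecting it out costs one row. Only the limit of $m/n$ matters, so we keep the symbols $A$ and $m$. We then have, whp,
$$\min_{w\in C_k\cap\mathbb S}\|A\Pi w\|=o(\sqrt n).$$

For $t\in[-1,1]$, consider
$$\min_{w\in C_k\cap\mathbb S}\Big(n^{-1/2}\|A\Pi w\|+|\langle w,\hat u\rangle-t|\Big).$$
This is $n^{-1/2}$-Lipschitz in $A$ and $1$-Lipschitz in $t$. Hence it concentrates, uniformly in $t$, around its mean $e_n(\hat u,t)$ over $A$. It follows that $\min_te_n(\hat u,t)\to0$ in probability.

The function $e_n$ is permutation invariant and $O(1)$-Lipschitz in $\hat u$. Comparison with $u^\circ/\|u^\circ\|$ lets us choose $t$ deterministically. Along a subsequence these values converge to some $\rho$, and whp
$$\exists\,w\in C_k\cap\mathbb S:\qquad\langle w,\hat u\rangle=\rho+o(1),\qquad\|A\Pi w\|=o(\sqrt n).\tag{9}$$
Since $u$ is symmetric, we may assume $\rho\ge0$. If $\rho=0$, then (6) holds and Lemma 4 gives a contradiction. So $\rho>0$.

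By (ii), and Cauchy–Schwarz on the exceptional event, deterministic sets $T\subset\mathbb S$ satisfy
$$\sup_{w\in T}\langle w,\hat u\rangle\ge\rho-o(1)\ \text{ whp}\quad\Longrightarrow\quad\omega(T)\ge\big(\rho\sqrt{2/\pi}-o(1)\big)\sqrt n.\tag{10}$$
Together with (8), this gives $\rho\le\sqrt{\pi\alpha/2}\,(\sqrt{8L}+\frac14)<0.05$.

**Step 2: removing the offset.** Let $j=\lceil1.1\rho^2m\rceil$, and let $A_0$ consist of the first $m-j$ rows of $A$. Let $T$ be the set of $w$ that satisfy (9) with $A_0$ in place of $A$. The other $j$ rows are independent of $(u,A_0)$, and whp they map some point of $\Pi T$ to a vector of norm $o(\sqrt n)$. All points of $\Pi T$ have norm $\sqrt{1-\rho^2}+o(1)$. So (F1) and concentration give, whp,
$$\omega(\Pi T)\ge\sqrt{j(1-\rho^2)}-o(\sqrt n)>\rho\sqrt{m_0},\qquad m_0=m-j+1.$$

On this event put $\lambda=\rho\sqrt{m_0}/\omega(\Pi T)$, and otherwise put $\lambda=0$. Take fresh Gaussian vectors $a',a''$, and set $a=\lambda a'+\sqrt{1-\lambda^2}\,a''$. Then $a$ is Gaussian and independent of $(u,A_0)$. For $w\in T$ minimizing $\langle a',\Pi w\rangle$, whp
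$$\langle a,\Pi w\rangle=-\rho\sqrt{m_0}+o(\sqrt n).$$

Let $\tilde A$ be $A_0$ with $a^T$ added as its first row. Independently, let $O$ be a uniform orthogonal matrix, and let $\kappa$ be the norm of a Gaussian vector in $\mathbf R^{m_0}$. Define
$$A_1=O\big(\tilde A\Pi+\kappa e_1\hat u^T\big).$$
Given $u$, the vector $\kappa Oe_1$ and the matrix $O\tilde A$ are independent and Gaussian. Hence $A_1$ is Gaussian and independent of $u$. By construction, whp $\|A_1w\|\le\varepsilon_n\sqrt n$ for a deterministic $\varepsilon_n\to0$, while $\langle w,\hat u\rangle=\rho+o(1)$.

The set
$$T_1=\{w\in C_k\cap\mathbb S:\|A_1w\|\le\varepsilon_n\sqrt n\}$$
depends only on $A_1$. Fubini's theorem and (10) show that whp
$$\omega(T_1)\ge0.79\,\rho\sqrt n.\tag{11}$$

**Step 3: restoring the equations.** Put $l=2j$ and $p=\beta/(4\alpha)\ge1/(60L)$. Let $A'$ be Gaussian of size $(m_0+l)\times(n+l)$. Multiply it on the left by an orthogonal matrix, depending only on its last $l$ columns, to bring it to the form
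$$\begin{pmatrix}A_1&0\\B&R\end{pmatrix}.$$
The blocks $A_1$, $B$ and $R$ are independent, and $A_1$ and $B$ are Gaussian. In particular, (11) applies. The singular values of the $l\times l$ block $R$ are those of an $(m_0+l)\times l$ Gaussian matrix. Since $\rho<0.05$, whp they lie in $[0.9\sqrt m,\,1.1\sqrt m]$.

Let $q\in\mathbf R^l$ have sum zero, with $\lceil pl\rceil$ equal negative entries and all other entries equal to $1$. Then $\|q\|^2\le l/p$. Put $\hat q=Rq/\|Rq\|$ and $b=B^T\hat q$. By (11), whp we can choose $w\in T_1$, as a function of $(A_1,b)$, with $\langle b,w\rangle\le-\frac34\rho\sqrt n$. Set
$$w'=-R^{-1}Bw=sq-R^{-1}(I-\hat q\hat q^T)Bw,$$
where
$$s=-\frac{\langle b,w\rangle}{\|Rq\|}\ge\frac{0.75\,\rho\sqrt{np}}{1.1\sqrt{ml}}.$$
The vector $(w,w')$ has norm at least one, and $\|A'(w,w')\|=o(\sqrt n)$.

Condition on $(A_1,R,b)$. Then $w'-sq$ is centered normal with covariance at most $I/(0.81m)$. For large $n$ we have $0.81ms^2\ge p/(6\alpha)$. So an entry of $w'$ with $q_i=1$ is negative with probability at most
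$$e^{-p/(12\alpha)}\le e^{-1/(720L\alpha)}\le\frac1{120L}\le\frac p2.$$
The middle inequality holds at $\alpha=10^{-5}$, where $1/(720L\alpha)>9$ and $\log(120L)<8$. It persists as $\alpha$ decreases.

By Markov's inequality, with probability at least $\frac12-o(1)$ the number of negative entries of $w'$ is at most
$$2pl+1=j\beta/\alpha+1.$$
The coordinate sum of $w'$ is centered normal with bounded variance. Lowering $\lceil\sqrt n\rceil$ entries equally therefore shows that $(w,w')$ is within $o(1)$ of $C_{k'}$, where $k'=k+j\beta/\alpha+o(n)$.

The matrix $A'$ has $m'=m+j+1$ rows. Append Gaussian columns until it has $n'=\lfloor m'/\alpha\rfloor\ge n+l$ columns, and pad $(w,w')$ with zeros. Since $n'=n+j/\alpha+o(n)$,
$$m'/n'\to\alpha,\qquad k'/n'\to\beta.$$
After normalization this is (6). Lemma 4 gives $\beta_G(\alpha)\le\beta$, a contradiction.

**Theorem 5 (Strong threshold, Non-negative $x$, Null-bernoulli, small $\alpha$)** *For $0<\alpha\le10^{-5}$,*
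$$\beta_B(\alpha)=\beta_G(\alpha).$$
*For these $\alpha$ and $0<\beta<\beta_G(\alpha)$, program (2) succeeds at level $\lfloor\beta n\rfloor$ except with exponentially small probability.*

**Proof.** Steps 1–3 give the lower bound, and Lemma 4 gives the upper bound. ■

## 4. CONCLUSION

A Bernoulli null-space fails at every sparsity ratio above the Gaussian threshold. It also fails above $1/4$, because of the sum of two basis vectors. For recovery by non-negativity alone, these two obstructions determine the strong threshold for all $\alpha$. For $\ell_1$ optimization we proved the same identity, $\beta_B=\min\{1/4,\beta_G\}$, when $\alpha\le10^{-5}$ or $\alpha\ge0.91$. We did not optimize these two constants. Between them, Theorem 4 gives an explicit lower bound and the identity remains open.
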